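# Rank Variation of the Hessian and the Convergence Rate of a Greedy SR1 Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit rates of Quasi-Newton methods are usually expressed through the dimension and through Lipschitz or self-concordance constants. We show that one quantity can replace these. The rank variation $V(\tau)$ is the least total rank of the changes needed to keep a matrix within $\tau$ of the Hessian along a path known in advance, for the worst path of a prescribed length. We construct a Greedy SR1 Trust Region method that uses only gradients. Given $\mu$ and a bound $\Phi$ on the initial gap, it minimizes any $\mu$-strongly convex $C^2$ function to accuracy $\varepsilon$ with

$$O\Big(1+\inf_{\tau>0}\Big\{V(\tau)+\frac{\ln(3\Phi/\varepsilon)}{\ln(1+\sqrt{\mu/\tau})}\Big\}\Big)$$

gradients. This is the classical conjugate gradient bound, with $V(\tau)$ in place of the number of outlying eigenvalues. For every prescribed bound on $V$, it is optimal up to a constant among deterministic first-order methods in high dimension. We also prove matching bounds for stationary points of nonconvex functions with Lipschitz Hessian. Both upper bounds rest on a stable form of the rank reduction property of SR1, which needs no correction technique.

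**Keywords:** Quasi-Newton method; SR1 method; Trust Region method; superlinear convergence; oracle complexity.

## 1. Introduction

### 1.1. Background

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is twice continuously differentiable and, unless stated otherwise, $\mu$-strongly convex. The SR1 method maintains an approximation $B$ of the Hessian. Given a direction $s$ and a gradient difference $y$, it replaces $B$ by

$$SR1(B,s,y)=B-\frac{(Bs-y)(Bs-y)^{\mathrm T}}{s^{\mathrm T}(Bs-y)}.\tag{2}$$

Its classical theory [2,3] is asymptotic and assumes that the denominators are not too small.

Rodomanov and Nesterov [4] obtained explicit local rates by updating along greedily chosen coordinate vectors. Lin, Ye and Zhang [5] sharpened the rate for SR1. These methods keep $B$ above the Hessian through a correction that depends on a strong self-concordance constant. Ji and Dai [6] placed a greedy PSB update in a Trust Region. Xia and Wu [1] did so for SR1, with a Frobenius-norm analysis and an adaptive correction. Their aims were global convergence, an explicit rate, and less dependence on a constant that is often unknown. Their method uses the full Hessian, and its rate starts at an unspecified iteration.

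Global explicit rates are now available [7,8,9,10], including doubly exponential ones that use Hessian information [10]. The closest gradient-only result is that of Mokhtari and Patitucci [9]. For dense Hessians it combines acceleration and superlinear convergence through a parameter of order $n(L_1+LR)/\mu$, up to logarithms. Here $L_1$ and $L$ are known Lipschitz constants of the gradient and the Hessian, and $R$ bounds the initial distance to the solution.

For quadratics, much more is known. Suppose that $r(\tau)$ eigenvalues of the Hessian exceed $\mu+\tau$. Then conjugate gradients reduce the gap from $\Phi$ to $\varepsilon$ in

$$O\Big(1+r(\tau)+\frac{\ln(3\Phi/\varepsilon)}{\ln(1+\sqrt{\mu/\tau})}\Big)\tag{3}$$

steps, for all $\tau>0$ at once [11]. This formula covers acceleration, superlinear convergence and finite termination. It involves neither the dimension nor the sizes of the outlying eigenvalues. Liu et al. [12] proved spectrum-dependent bounds for nonquadratic functions with Lipschitz Hessian, but with weaker exponents than in the quadratic case. We ask whether a Quasi-Newton method can satisfy (3) on every strongly convex $C^2$ function, and what should then replace $r(\tau)$.

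### 1.2. Contributions

First, we show that SR1 along the secant residual tracks a changing, possibly indefinite matrix almost as cheaply as the best schedule chosen in hindsight. Its number of updates is at most twice the total rank used by any schedule whose tolerance is a constant factor smaller (Theorem 2.1).

Second, we obtain a Trust Region method that satisfies (3) with $r(\tau)$ replaced by the rank variation (Theorem 3.1). It assumes no Lipschitz or self-concordance constant and is not told the rank variation. Theorem 3.2 is the nonconvex counterpart, for Lipschitz Hessians.

Third, both bounds are optimal up to constants for every prescribed bound on the rank variation, among deterministic first-order methods in high dimension (Theorems 4.1 and 4.2).

Several ideas come from earlier work. Counting rank-one changes along a path goes back to Karmarkar [13], and comparison with the best schedule is standard in online algorithms [14]. Charging failed steps to a matrix potential appears in [7,15,16], with a determinant potential in [15]. Adjoint Broyden methods also probe along a residual [17]. Our outer iterations adapt [18,19] in the convex case and [20,21] in the nonconvex case.

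### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The minimizer is $x_*$, and $f_*=f(x_*)$. Constants in $O(\cdot)$ are absolute, and arithmetic is exact.

Fix a symmetric initial matrix $B_0$. For symmetric $G_1,\dots,G_m$, let

$$\mathcal V_\tau(G_1,\dots,G_m)=\min\Big\{\sum_{j=1}^m\operatorname{rank}(C_j-C_{j-1}):\ C_0=B_0,\ C_j=C_j^{\mathrm T},\ \|C_j-G_j\|\le\tau\Big\}.\tag{4}$$

The **rank variation** of $f$ from $x_0$ is

$$V(\tau,\ell)=\sup\Big\{\mathcal V_\tau\big(\nabla^2f(p_1),\dots,\nabla^2f(p_m)\big):\ m\ge1,\ p_0=x_0,\ \sum_{j=1}^m\|p_j-p_{j-1}\|\le\ell\Big\}.\tag{5}$$

It is nonincreasing in $\tau$. A rank-one change costs one unit, however large it is.

## 2. Rank reduction of matrix differences

With exact data $y=Gs$, the update (2) lowers the rank of $B-G$ by one. Rank is unstable under perturbations, so we need a robust substitute. For $0<\eta<\delta$ and a symmetric matrix $E$, set

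$$\psi(\lambda)=\frac{1}{2\ln(\delta/\eta)}\ln\frac{1+\lambda^2/\eta^2}{1+\lambda^2/\delta^2},\qquad \Psi(E)=\sum_{j=1}^n\psi(\lambda_j(E)).\tag{6}$$

The function $\psi$ is even and increases from 0 to 1 on $[0,\infty)$. For small $E$, the potential $\Psi$ behaves like a multiple of $\|E\|_F^2$, the measure used in [1]. A large eigenvalue contributes about one.

**Lemma 2.1:** *For symmetric $E$ and $E'$, we have $|\Psi(E)-\Psi(E')|\le\operatorname{rank}(E-E')$.*

Proof: It suffices to treat $E'=E+ww^{\mathrm T}$. Let $a>0$. By interlacing, the number of eigenvalues above $a$ increases by 0 or 1, and the number below $-a$ decreases by 0 or 1. Now use

$$\Psi(E)=\int_0^\infty\psi'(a)\,\#\{j:|\lambda_j(E)|>a\}\,da,\qquad\int_0^\infty\psi'(a)\,da=1.\qquad\square$$

Suppose that a pair $(s,y)$ has a large residual $t=Bs-y$. We take $t$ as the next direction. This choice is greedy: for exact data, $t/\|t\|$ maximizes $u^{\mathrm T}(B-G)s$ over unit vectors $u$.

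**Lemma 2.2:** *Let $K=\delta/\eta\ge25$, let $E$ be symmetric, and let $\|s\|=1$. Suppose that*

$$\|t-Es\|\le\eta,\qquad\|t\|\ge\delta,\qquad u=t/\|t\|,\qquad\|r-Eu\|\le\eta,\qquad u^{\mathrm T}r\ne0.$$

*Then $E_+=E-rr^{\mathrm T}/(u^{\mathrm T}r)$ satisfies*

$$\Psi(E)-\Psi(E_+)\ge1-\frac{\ln5}{\ln K}\ge\frac12.\tag{7}$$

Proof: For nonreal $z$, let $h(z)=u^{\mathrm T}r-r^{\mathrm T}(E-zI)^{-1}r$. The determinant lemma and (6) give

$$\frac{\det(E_+-zI)}{\det(E-zI)}=\frac{h(z)}{u^{\mathrm T}r},\qquad\Psi(E)=n+\frac1{\ln K}\ln\frac{|\det(E-i\eta I)|}{|\det(E-i\delta I)|}.$$

The SR1 denominator therefore cancels:

$$\Psi(E)-\Psi(E_+)=\frac1{\ln K}\ln\frac{|h(i\delta)|}{|h(i\eta)|}.\tag{8}$$

Put $e=r-Eu$. Since $r=(E-zI)u+(zu+e)$, we have

$$h(z)=-(zu+e)^{\mathrm T}(E-zI)^{-1}r.$$

At $z=i\eta$ we have $\|zu+e\|^2=\eta^2+\|e\|^2\le2\eta^2$. In an eigenbasis of $E$, the Cauchy–Schwarz inequality gives

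$$\|(E-i\eta I)^{-1}r\|^2=\sum_j\frac{(\lambda_ju_j+e_j)^2}{\lambda_j^2+\eta^2}\le\sum_j\Big(u_j^2+\frac{e_j^2}{\eta^2}\Big)\le2.$$

Hence $|h(i\eta)|\le2\eta$.

At $z=i\delta$, take the imaginary part and apply Cauchy–Schwarz again:

$$|h(i\delta)|\ge\delta\,r^{\mathrm T}(E^2+\delta^2I)^{-1}r\ge\frac{\delta\,(r^{\mathrm T}s)^2}{\|Es\|^2+\delta^2}.$$

By symmetry of $E$, we have $r^{\mathrm T}s\ge u^{\mathrm T}Es-\eta\ge\|t\|-2\eta\ge\frac{23}{25}\|t\|$. Also $\|Es\|\le\frac{26}{25}\|t\|$ and $\delta\le\|t\|$. Thus $|h(i\delta)|\ge\frac{529}{1301}\delta\ge\frac25\delta$, and the ratio in (8) is at least $K/5$. □

The lemma needs no sign condition on $E$, no bound on $\|E\|$, and no lower bound on the denominator.

**Theorem 2.1:** *Let $\delta\ge100\tau>0$, and let $G_1,\dots,G_m$ be symmetric. Suppose that the updates $B_j=SR1(B_{j-1},\bar s_j,\bar y_j)$ are defined, where $s_j\neq0$ and $\bar s_j$ is a positive multiple of $t_j=B_{j-1}s_j-y_j$. Suppose also that*

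$$\|t_j\|\ge\delta\|s_j\|,\qquad\|y_j-G_js_j\|\le3\tau\|s_j\|,\qquad\|\bar y_j-G_j\bar s_j\|\le3\tau\|\bar s_j\|.$$

*Then*

$$m\le\Big(1-\frac{\ln5}{\ln(\delta/4\tau)}\Big)^{-1}\mathcal V_\tau(G_1,\dots,G_m)\le2\,\mathcal V_\tau(G_1,\dots,G_m).\tag{9}$$

Proof: Take $\eta=4\tau$, let $C_j$ attain (4), and let $c$ be the decrease $1-\ln5/\ln K$ in (7). After normalizing both pairs, Lemma 2.2 applies to $E=B_{j-1}-C_j$. Together with Lemma 2.1, it gives

$$\Psi(B_j-C_j)\le\Psi(B_{j-1}-C_{j-1})+\operatorname{rank}(C_j-C_{j-1})-c.$$

Sum over $j$, and use $\Psi(B_0-C_0)=0$ and $\Psi\ge0$. □

The factor in (9) tends to one as $\delta/\tau\to\infty$. The next lemma relates $V$ to familiar assumptions.

**Lemma 2.3:** *The rank variation has the following properties.*

*(a) If $\|\nabla^2f(x)-B_0\|\le\tau$ for all $x$, then $V(\tau,\ell)=0$.*

*(b) If $f$ is quadratic, then $V(\tau,\ell)$ is the number of eigenvalues of $\nabla^2f-B_0$ with modulus above $\tau$.*

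*(c) If the Hessian is $L_*$-Lipschitz in the nuclear norm, then*

$$V(\tau,\ell)\le\min\Big\{n,\frac{\|\nabla^2f(x_0)-B_0\|_*}{\tau}\Big\}+\frac{L_*\ell}{\tau}.$$

*(d) On the ball $\|x-x_0\|\le\ell$, suppose that the Hessian changes by at most $\tau/2$ over distances up to $a>0$, and that $\nabla^2f(x)-B_0$ has at most $r$ eigenvalues with modulus above $\tau/2$. Then $V(\tau,\ell)\le r(1+2\ell/a)$.*

Proof: For (a), take $C_j=B_0$. Part (b) is the Eckart–Young theorem.

For (c), write $G_j=\nabla^2f(p_j)$. Obtain $C_j$ by adding to $C_{j-1}$ the spectral part of $G_j-C_{j-1}$ with eigenvalues of modulus above $\tau$. Then

$$\tau\operatorname{rank}(C_j-C_{j-1})\le\|G_{j-1}-C_{j-1}\|_*-\|G_j-C_j\|_*+L_*\|p_j-p_{j-1}\|.$$

Sum over $j$, starting either from $B_0$ or, at an extra cost of at most $n$, from $G_0$.

For (d), use $B_0$ plus the truncation of $\nabla^2f-B_0$ at an anchor point. Move the anchor to $p_j$ whenever $p_j$ is farther than $a$ from it. There are at most $\ell/a$ moves, each of rank at most $2r$. □

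By (d) with $r=n$ and uniform continuity, $V(\tau,\ell)$ is finite for every $C^2$ function and every $\tau>0$.

## 3. Greedy SR1 algorithm with Trust Region

The matrices in Theorem 2.1 may be indefinite and very large. The Trust Region keeps their trial steps short, so that a rejected step still gives useful curvature information.

For a trial step $s$ from a point $w$, the residual is

$$t=Bs-\big(\nabla f(w+s)-\nabla f(w)\big).\tag{10}$$

When $t\neq0$, a **greedy update** with parameter $\kappa>0$ computes

$$\bar s=\frac{\|s\|}{\|t\|}\,t,\qquad\bar y=\nabla f(w+\bar s)-\nabla f(w),\qquad B\leftarrow SR1(B,\bar s,\bar y).\tag{11}$$

If the denominator is exactly zero, we first replace $\bar y$ by $\bar y+\kappa\bar s$.

**Lemma 3.1:** *Let $f\in C^2$, let $M$ be an integer with $V(\tau,\ell)<M$, and let $\kappa\le\tau$. Consider successive greedy updates from $B_0$, each with $\|t\|>100\tau\|s\|$. Suppose that the points $w$, $w+s$ and $w+\bar s$ of the $j$-th update lie within distance $D$ of a point $p_j$, where $p_0=x_0$ and*

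$$\sum_j\|p_j-p_{j-1}\|+MD\le\ell.$$

*Then there are fewer than $2M$ updates.*

Proof: Suppose that $\|p'-p_j\|\le D$ and $\|\nabla^2f(p')-\nabla^2f(p_j)\|>2\tau$. The sequence $p_j,p',p_j,\dots$ with $M+1$ terms is admissible in (5). Every schedule must change at each of its $M$ transitions, which contradicts $V(\tau,\ell)<M$.

Hence the Hessian is within $2\tau$ of $G_j=\nabla^2f(p_j)$ on the ball of radius $D$ around $p_j$. Integrating along the two steps, and allowing for $\kappa$, verifies the hypotheses of Theorem 2.1. □

### 3.1. Strongly convex functions

The method receives $\mu$, an accuracy $0<\varepsilon\le\Phi$, and numbers satisfying

$$f(x_0)-f_*\le\Phi,\qquad\|x_0-x_*\|\le R\le\sqrt{2\Phi/\mu},\qquad R>0.\tag{12}$$

The choice $R=\sqrt{2\Phi/\mu}$ is always valid. If $x_0\neq x_*$, one may also take $\Phi=\|\nabla f(x_0)\|^2/(2\mu)$. Put

$$\nu=\frac{2\Phi}{R^2}\ge\mu,\qquad S=\sqrt3\,R\Big(3+\ln\frac\nu\mu\Big),\qquad\Lambda=\ln\frac{3\Phi}{\varepsilon}.$$

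**Algorithm 1.** For $M=1,2,4,\dots$, make the following run. Abandon a run as soon as it has made $2M$ greedy updates.

**1. Initialization:** start from $x_0$, with $z_0=x_0$, $B=B_0$ and $\pi_0=1$. Set $\bar\theta=1-e^{-\Lambda/M}$ and $\kappa=\mu(\bar\theta^{-2}-1)/200$.

**2. Iteration:** for $k\ge0$, do

2.1 If $3\Phi\pi_k\le\varepsilon$, return $x_k$.

2.2 Compute

$$\gamma_k=\mu+\pi_k\nu,\quad\rho_k=\sqrt{\frac{6\Phi\pi_k}{\gamma_k}},\quad\theta_k=\min\Big\{\bar\theta,\frac{S}{M\rho_k}\Big\},\quad\pi_{k+1}=(1-\theta_k)\pi_k,$$

$$\beta_k=\frac{\theta_k\gamma_k}{\gamma_k+\theta_k\mu},\quad\sigma_k=\frac{(1-\theta_k)(\gamma_k+\theta_k\mu)}{\theta_k^2},\quad w_k=x_k+\beta_k(z_k-x_k).$$

2.3 With $\Delta_k=17\theta_k\rho_k$, solve

$$\min_{\|s\|\le\Delta_k}\ \nabla f(w_k)^{\mathrm T}s+\tfrac12s^{\mathrm T}(B+\sigma_kI)s.$$

2.4 Compute (10) at $w_k$. If $\|t\|>\sigma_k\|s\|/2$, make a greedy update and return to 2.3.

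2.5 Set $x_{k+1}=w_k+s$ and

$$z_{k+1}=\frac{(1-\theta_k)\gamma_kz_k+\theta_k\mu x_{k+1}-\theta_k\nabla f(x_{k+1})}{(1-\theta_k)\gamma_k+\theta_k\mu}.\tag{13}$$

The denominator in (13) equals $\gamma_{k+1}$. Any Karush–Kuhn–Tucker point suffices in step 2.3. The next two lemmas hold in every run, however poor $B$ is.

**Lemma 3.2:** *For every $k$ reached by a run,*

$$\mathcal E_k:=f(x_k)-f_*+\frac{\gamma_k}2\|z_k-x_*\|^2\le3\Phi\pi_k=\frac{\gamma_k\rho_k^2}{2}.\tag{14}$$

*Moreover, $\|z_k-x_*\|\le\rho_k$ and $\|x_k-x_*\|\le4\rho_k$.*

Proof: Put $\bar\rho=\sqrt3R$, so that $\rho_k\le\bar\rho$. We prove (14) by induction, together with

$$\gamma_k>2\mu\ \Longrightarrow\ \|x_k-x_*\|\le(1+\sqrt2)\bar\rho.\tag{15}$$

Both hold for $k=0$ by (12).

These two statements imply the distance bounds. The bound on $z_k$ is immediate. If $\gamma_k\le2\mu$, strong convexity and (14) give $\|x_k-x_*\|\le\sqrt2\rho_k$. Otherwise $\gamma_k<2\pi_k\nu$, so $\bar\rho<\sqrt2\rho_k$, and (15) applies.

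Now drop the index $k$ and write $+$ for $k+1$. For an arbitrary $s$, let $x_+=w+s$ and $g=\nabla f(x_+)$, and define $z_+$ by (13). Then $z_+=c-\theta g/\gamma_+$, where $c=((1-\theta)\gamma z+\theta\mu x_+)/\gamma_+$. Convexity of the squared norm gives

$$\tfrac{\gamma_+}2\|z_+-x_*\|^2\le\tfrac{(1-\theta)\gamma}2\|z-x_*\|^2+\tfrac{\theta\mu}2\|x_+-x_*\|^2-\theta\langle g,c-x_*\rangle+\tfrac{\theta^2}{2\gamma_+}\|g\|^2.$$

Strong convexity of $f$ gives

$$f(x_+)-f_*\le(1-\theta)(f(x)-f_*)+\langle g,(1-\theta)(x_+-x)+\theta(x_+-x_*)\rangle-\tfrac{\theta\mu}2\|x_+-x_*\|^2.$$

By step 2.2, $(1-\theta)(x_+-x)+\theta(x_+-c)=\theta^2\sigma s/\gamma_+$. Adding the two inequalities yields

$$\mathcal E_+\le(1-\theta)\mathcal E+\frac{\theta^2}{2\gamma_+}\big(\|g+\sigma s\|^2-\sigma^2\|s\|^2\big).\tag{16}$$

Let $p$ be the exact proximal step, defined by $\nabla f(w+p)+\sigma p=0$. Taking $s=p$ in (16) and using $\mathcal E_+\ge0$, we get

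$$\|p\|^2\le\beta^2\rho^2\frac{\gamma_+}{(1-\theta)\gamma}.$$

Consequently,

$$\|p\|\le\sqrt2\,\beta\rho\qquad\text{if }\theta\le\tfrac12\text{ or }\gamma_+>2\mu.\tag{17}$$

If $\theta>\frac12$, comparing the proximal objective at $w+p$ and at $x_*$ gives $\|p\|\le\|w-x_*\|\le4\rho$. Since $\beta\le\theta$, we have $\|p\|\le8\theta\rho$ in all cases.

Now let $s$ be the accepted step, with multiplier $\lambda\ge0$. Its optimality condition is $g+(\sigma+\lambda)s=-t$. Monotonicity of the gradient gives

$$\sigma\|s-p\|^2+\lambda\langle s,s-p\rangle\le\|t\|\,\|s-p\|\le\tfrac\sigma2\|s\|\,\|s-p\|.\tag{18}$$

If $\|s\|\ge\|p\|$, then $\langle s,s-p\rangle\ge0$, and so $\|s-p\|\le\|s\|/2$. Hence in every case $\|s\|\le2\|p\|<\Delta_k$. Therefore $\lambda=0$ and $\|g+\sigma s\|\le\sigma\|s\|/2$. Inequality (16) now proves (14) for $k+1$.

With $\lambda=0$, (18) also gives $\|s-p\|\le\|s\|/2\le\|p\|$. The proximal map is nonexpansive and fixes $x_*$. If $\gamma_+>2\mu$, then $\gamma>2\mu$, and (17) gives

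$$\|x_+-x_*\|\le\|w-x_*\|+\|p\|\le(1-\beta)\|x-x_*\|+\beta(1+\sqrt2)\bar\rho.$$

This proves (15) for $k+1$. □

**Lemma 3.3:** *In every run, $\sum_k\theta_k\rho_k\le S$, and at most $8M$ gradients are evaluated.*

Proof: The indices with $\pi_k\nu>\mu$ form an initial segment. Bound the last $\theta_k$ in this segment by 1 and the others by $\ln(\pi_k/\pi_{k+1})$. The segment then contributes at most $\bar\rho(1+\ln(\nu/\mu))$.

For the remaining indices, use $\rho_k\le\sqrt{6\Phi\pi_k/\mu}$ and $\theta_k\sqrt{\pi_k}\le2(\sqrt{\pi_k}-\sqrt{\pi_{k+1}})$. They contribute at most $2\sqrt{6\Phi/\nu}=2\bar\rho$. This proves the first claim.

An iteration with $\theta_k<\bar\theta$ has $\theta_k\rho_k=S/M$, so there are at most $M$ of these. After $M$ iterations with $\theta_k=\bar\theta$, the stopping test holds. Thus there are at most $2M$ iterations and $2M$ updates. Each iteration costs two gradients, and each update adds two more. □

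**Theorem 3.1:** *Let $f\in C^2(\mathbb R^n)$ be $\mu$-strongly convex, let (12) hold, and let $0<\varepsilon\le\Phi$. Put*

$$\ell=68R\Big(3+\ln\frac{2\Phi}{\mu R^2}\Big).$$

*For every symmetric $B_0$, Algorithm 1 returns a point with $f(x)-f_*\le\varepsilon$ after $N$ gradient evaluations, where*

$$N\le32\inf_{\tau>0}\max\Big\{V(\tau,\ell)+1,\ \frac{\ln(3\Phi/\varepsilon)}{\ln\big(1+\sqrt{\mu/(200\tau)}\big)}\Big\}.\tag{19}$$

Proof: Any returned point has the required accuracy by (14). Fix $\tau$, put $a=\mu/(200\tau)$, and let $X$ be the maximum in (19). Consider a run with $M\ge X$.

We have $1/(1-\bar\theta)=e^{\Lambda/M}\le1+\sqrt a$. Hence $\bar\theta^{-2}-1\ge1/a$, which means $\kappa\ge\tau$. Thus $V(\kappa,\ell)<M$. Since $\sigma_k\ge\mu(\theta_k^{-2}-1)\ge200\kappa$, every update has $\|t\|>100\kappa\|s\|$.

By Lemma 3.2, $\|w_k-x_k\|\le5\theta_k\rho_k$. Also $\|x_{k+1}-w_k\|\le17\theta_k\rho_k$. By Lemma 3.3, the path from $x_0$ through the points $w_k$ has length at most $22S$. All points used by an update lie within $D=17S/M$ of the current $w_k$. As $39S\le\ell$, Lemma 3.1 applies with tolerance $\kappa$, and the run is not abandoned.

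The last run therefore has $M<2X$. By Lemma 3.3, all runs together cost less than $16M<32X$. □

For a quadratic and $B_0=\mu I$, Lemma 2.3(b) turns (19) into (3). For an $L_1$-Lipschitz gradient and $B_0=0$, Lemma 2.3(a) gives Nesterov's bound $O(\sqrt{L_1/\mu}\,\Lambda)$. Further consequences follow from the concavity estimate

$$\ln\big(1+\sqrt{\mu/(200\tau)}\big)\ge\tfrac1{15}\ln\big(1+\sqrt{\mu/\tau}\big).\tag{20}$$

**Corollary 3.1:** *In Theorem 3.1, suppose that the Hessian is $L_*$-Lipschitz in the nuclear norm, with $L_*>0$. Put $H=(\|\nabla^2f(x_0)-B_0\|_*+L_*\ell)/\mu$. Then $N\le480k$ for every $k\ge1$ such that*

$$3\Phi\big(1+\sqrt{k/H}\big)^{-k}\le\varepsilon.$$

*In particular, $N=O(\Lambda+H^{1/3}\Lambda^{2/3})$.*

Proof: Take $\tau=\mu H/k$ and use Lemma 2.3(c) and (20). For the last claim, use $\ln(1+a)\ge\frac12\min\{1,a\}$. □

This rate is global, superlinear and free of the dimension. Bounding nuclear norms by $n$ times spectral norms recovers the parameter in the dense case of [9], up to logarithms.

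For example, let $f(x)=\frac1m\sum_i\phi_i(a_i^{\mathrm T}x)+\frac\mu2\|x\|^2$, with $\|a_i\|\le1$, $0\le\phi_i''\le1$ and $|\phi_i'''|\le1$. With $B_0=\mu I$ and $L_*=1$ we have $H\le(1+\ell)/\mu$. For bounded $R$, the rate $\mu^{-1/3}$ of [12] for linear regression thus extends, up to logarithms, to all these models, including logistic regression.

The next corollary covers the function class of [1].

**Corollary 3.2:** *Let $f$ be $\mu$-strongly convex, with Hessian $L$-Lipschitz in the Frobenius norm, and let $R=\sqrt{2\Phi/\mu}$. Without knowing $L$, a restarted Algorithm 1 reaches accuracy $\varepsilon\le\Phi$ with*

$$O\big(n\ln\ln(16\Phi/\varepsilon)+(\sqrt n\,LR/\mu)^{1/3}\big)$$

*gradients.*

Proof: Stage $j\ge0$ starts with the gap bound $\Phi_j=4^{1-2^j}\Phi$ and the distance bound $\sqrt{2\Phi_j/\mu}$, and has target $\Phi_{j+1}$. Put $A=1+(\sqrt nLR/\mu)^{1/3}$ and $b_j=2^{2^j/4}$. In this stage $\ell=O(Rb_j^{-4})$ and $\Lambda=O(\ln b_j)$.

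Take $\tau=\mu A^2/b_j^2$ and $L_*=\sqrt nL$ in Lemma 2.3(c). The stage costs

$$O\Big(n+\frac A{b_j^2}+\frac{\ln b_j}{\ln(1+b_j/A)}\Big).$$

The last term is at most 2 if $b_j\ge A^2$, and at most $2A\ln b_j/\sqrt{b_j}$ otherwise. Sum over the $O(\ln\ln(16\Phi/\varepsilon))$ stages. □

### 3.2. Nonconvex functions

Now let $f$ be possibly nonconvex, with $L$-Lipschitz Hessian in the spectral norm and $f(x_0)-\inf f\le\Phi$. Put

$$\tau_0=\sqrt{L\varepsilon},\qquad N_0=\sqrt L\,\Phi\,\varepsilon^{-3/2}.$$

The following method receives $\Phi$ and $\varepsilon$, but not $L$.

**Algorithm 2.** For $M=1,2,4,\dots$, make the following run. Abandon it after $2M$ greedy updates, or if $T<1$.

**1. Initialization:** set $x=x_0$, $B=B_0$, $T=M$, $\Delta=\Phi/(M\varepsilon)$ and $\kappa=\varepsilon/(50\Delta)$.

**2. Epoch:** set $\sigma=T\varepsilon/\Delta$, $a_0=x$ and $v_1=0$. For $k=1,\dots,T$, do

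2.1 With $w_k=a_{k-1}+v_k/2$, solve

$$\min_{\|v_k+2s\|\le\Delta}\ \nabla f(w_k)^{\mathrm T}s+\tfrac12s^{\mathrm T}(B+2\sigma I)s.$$

2.2 Compute (10) at $w_k$. If $\|t\|>2\sigma\|s\|$, make a greedy update and return to 2.1.

2.3 Set $d_k=v_k+2s$, $a_k=a_{k-1}+d_k$, $m_k=w_k+s$ and $g_k=\nabla f(m_k)$. Let $v_{k+1}$ be the projection of $v_k-g_k/\sigma$ onto the ball $\|v\|\le\Delta$.

**3. Test:** let $\bar m$ be the mean of the $m_k$. If $\|\nabla f(\bar m)\|\le\varepsilon$, return $\bar m$. If $f(a_T)\le f(x)-\varepsilon T\Delta/4$, set $x=a_T$; otherwise halve $T$. Go to step 2.

**Theorem 3.2:** *Under these assumptions, if $N_0\ge1$, Algorithm 2 finds a point with $\|\nabla f(x)\|\le\varepsilon$ using*

$$O\Big(\inf_{\tau\ge\tau_0}\max\big\{V(\tau,11\Phi/\varepsilon),\ N_0\sqrt{\tau/\tau_0}\big\}\Big)\tag{21}$$

*function and gradient evaluations.*

Proof: Consider a completed epoch, and let $\|u\|\le\Delta$. The optimality conditions for the accepted step and for the projection give

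$$\langle g_k+t+\sigma(d_k-v_k),v_{k+1}-d_k\rangle\ge0,\qquad\langle g_k+\sigma(v_{k+1}-v_k),u-v_{k+1}\rangle\ge0.$$

Adding them and using $\|t\|\le\sigma\|d_k-v_k\|$ yields

$$\langle g_k,d_k-u\rangle\le\tfrac\sigma2\big(\|v_k-u\|^2-\|v_{k+1}-u\|^2\big).$$

Write $\rho=T\Delta$, and let $\bar g$ be the mean of the $g_k$. Summing and choosing $u$ opposite to $\bar g$ gives $\sum_k\langle g_k,d_k\rangle\le\rho(\varepsilon/2-\|\bar g\|)$.

The point $m_k$ is the midpoint of $a_{k-1}$ and $a_k$, and $\|m_j-m_k\|\le|j-k|\Delta$. Taylor's formula gives

$$f(a_k)-f(a_{k-1})\le\langle g_k,d_k\rangle+\frac{L\Delta^3}{24},$$

$$\|\nabla f(\bar m)-\bar g\|\le\frac L{2T}\sum_k\|m_k-\bar m\|^2\le\frac{L\Delta^2(T^2-1)}{24}.$$

Therefore

$$f(a_T)-f(x)\le\rho\big(\varepsilon/2-\|\nabla f(\bar m)\|\big)+L\rho^3/24.$$

In particular, $T$ is halved only when $L\rho^2>6\varepsilon$.

An accepted epoch lowers $f$ by at least $T\Phi/(4M)$. Thus accepted epochs contain at most $4M$ steps in total. Rejected epochs contain at most $2M$ steps, and the last epoch at most $M$. Each run therefore costs $O(M)$ evaluations. The path through the $a_k$, including the returns after rejected epochs, has length at most $9M\Delta$.

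Fix $\tau\ge\tau_0$, and consider a run with $M>V(\tau,11\Phi/\varepsilon)$ and $M\ge8N_0\sqrt{\tau/\tau_0}$. Then $\Delta=(N_0/M)\sqrt{\varepsilon/L}\le\sqrt{\varepsilon/L}$, so $T=1$ is never halved. Since $N_0\ge1$, we have $\rho\ge\sqrt{\varepsilon/L}$ initially, and this persists after each halving. Hence

$$\sigma=\frac{\varepsilon\rho}{\Delta^2}\ge\frac{\tau_0M^2}{N_0^2}=:50\tau'.$$

Here $\tau'\ge\tau$ and $\kappa=\tau_0M/(50N_0)\le\tau'$. Every update has $\|t\|>100\tau'\|s\|$ and uses points within $D=2\Delta$ of $a_{k-1}$. Lemma 3.1, with tolerance $\tau'$, shows that the run is not abandoned. Summing over the runs proves (21). □

With Lemma 2.3, (21) recovers the bound $O(\sqrt{L_1}L^{1/4}\Phi\varepsilon^{-7/4})$ of [22] when $B_0=0$ and $L_1\ge\tau_0$. It also recovers the bound $O(n+n^{1/3}N_0)$ of [9,23]. If the Hessian is $L$-Lipschitz in the Frobenius norm, the choice $\tau=n^{1/3}\tau_0$ gives $O(n+n^{1/6}N_0)$.

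## 4. Worst-case examples

In this section a call returns $f$ and $\nabla f$, and $x_0=0$. We call $h:\mathbb R^m\to\mathbb R$ a **chain** if, for each $j$, its gradient is supported on the first $j$ coordinates whenever its argument is supported on the first $j-1$. The following argument is standard [24,26].

**Lemma 4.1:** *Let $h$ be a chain, $c\in\mathbb R$ and $n\ge2m$. For every deterministic method making at most $m-1$ calls, there is an $n\times m$ matrix $U$ with orthonormal columns and the following property. On $h(U^{\mathrm T}x)+c\|x\|^2$, the output of the method is orthogonal to the last column of $U$.*

Proof: Regard the output as the $m$-th query. After query $j$, choose column $j$ orthogonal to the first $j$ queries and to the earlier columns. By the chain property, the answer depends only on the columns chosen so far. □

**Theorem 4.1:** *Let $\mu>0$, $0<\varepsilon<\Phi/3$ and $B_0=\mu I$. For any function $P:(0,\infty)\to[0,\infty)$, put*

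$$N_*=\inf_{\tau>0}\max\Big\{P(\tau),\frac{\Lambda}{\ln(1+\sqrt{\mu/\tau})}\Big\}.$$

*Suppose that $n\ge N_*\ge32$. Every deterministic method making at most $N_*/32$ calls fails to reach accuracy $\varepsilon$ on some $\mu$-strongly convex quadratic with $f(0)-f_*=\Phi$ and $V(\tau,\ell)\le P(\tau)$ for all $\tau$ and $\ell$.*

Proof: Choose $\tau_*$ with $\Lambda/\ln(1+\sqrt{\mu/\tau_*})=N_*/2$. Then $P(\tau)\ge N_*$ for all $\tau\le\tau_*$. Let $k=\lfloor N_*/32\rfloor$, and let $q\in(0,1)$ solve $4\mu q=\tau_*(1-q)^2$. Define a symmetric matrix $A$ by

$$e^{\mathrm T}Ae=\frac{\mu}{(1-q)^2}\Big[(1-q^2)e_1^2+\sum_{i=1}^k(e_{i+1}-qe_i)^2\Big],\qquad e\in\mathbb R^{k+1}.$$

The matrix of the bracket is tridiagonal, with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. Gershgorin's theorem gives $\mu I\preceq A\preceq(\mu+\tau_*)I$.

Let $h(x)=\frac12(x-\xi)^{\mathrm T}A(x-\xi)$, where $\xi$ is the positive multiple of $(1,q,\dots,q^k)$ for which $h(0)=\Phi$. Only the first entry of $A\xi$ is nonzero, so $h-\frac\mu2\|\cdot\|^2$ is a chain. The matrix $A$ is unchanged when the coordinates are reversed. Hence $x_{k+1}=0$ implies

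$$h(x)\ge\frac{\mu(1-q^2)}{2(1-q)^2}\xi_{k+1}^2=q^{2k}\Phi.$$

With $a=\mu/\tau_*$, we have $q^{-1/2}=\sqrt a+\sqrt{1+a}\le(1+\sqrt a)^2$. Thus $q^{2k}\ge e^{-\Lambda/2}>\varepsilon/\Phi$.

Apply Lemma 4.1 to $f(x)=h(U^{\mathrm T}x)+\frac\mu2(\|x\|^2-\|U^{\mathrm T}x\|^2)$. The output has gap above $\varepsilon$. The rank variation is zero for $\tau\ge\tau_*$, and at most $k+1\le N_*$ otherwise. □

On the whole class of $\mu$-strongly convex $C^2$ functions with gap at most $\Phi$ and $V(\cdot,\ell)\le P$, Algorithm 1 with $R=\sqrt{2\Phi/\mu}$ needs at most $480(N_*+1)$ gradients. Up to a constant, quadratics are therefore the hardest functions in each such class.

The nonconvex example is a variant of the chain in [24]. The idea of lengthening each link into a block is due to Zhou [25], who used it to prove the $\varepsilon^{-7/4}$ lower bound.

**Theorem 4.2:** *There are absolute constants $c,C>0$ with the following property. Let $B_0=0$ and $N_0\ge C$. For any $P:[\tau_0,\infty)\to[0,\infty)$, put*

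$$N_*=\inf_{\tau\ge\tau_0}\max\{P(\tau),N_0\sqrt{\tau/\tau_0}\}.$$

*If $n\ge N_*$, every deterministic method making at most $cN_*$ calls outputs a point with $\|\nabla f\|>\varepsilon$ for some $f$ with $L$-Lipschitz Hessian, $f(0)-\inf f\le\Phi$, and $V(\tau,\ell)\le P(\tau)$ for all $\tau\ge\tau_0$ and all $\ell$.*

Proof: Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes at 0 and on $[2,\infty)$, and equals 1 on $(-\infty,-\frac12]\cup[\frac12,1]$. Let $c_1\ge5$ bound $|\omega'|$ and $|\omega''|$. Take $C=16000c_1$, $J=\lfloor N_0/C\rfloor\ge1$ and $k=\lfloor N_*/N_0\rfloor\ge1$.

For $\xi=(\xi_0,\dots,\xi_{Jk})$, set $u_i=\xi_i$ if $k$ divides $i$, and $u_i=\sqrt k\,\xi_i$ otherwise. Put $W_j=u_{jk}$ and $W_{-1}=1$. Define

$$h(\xi)=\tfrac12(u_0-1)^2+\frac k2\sum_{i=1}^{Jk}(u_i-u_{i-1})^2+\sum_{j=0}^J\int_{W_j}^\infty\omega(a)\,da.$$

This is a nonnegative chain with $h(0)\le5J$. The Hessian of its quadratic part has norm at most $5k^2$.

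We claim that $W_J=0$ implies $\|\nabla h\|>1/40$. Suppose otherwise. Put $b_j=W_{j-1}-W_j$ and $b_{J+1}=0$. Consider the direction that moves $u_i$ at speed $\max\{0,1-|i-jk|/k\}$. It has norm below 2 in the variables $\xi$, and the derivative of $h$ along it is $b_{j+1}-b_j-\omega(W_j)$. Hence

$$b_{j+1}\ge b_j+\omega(W_j)-\tfrac1{20},\qquad0\le j\le J.\tag{22}$$

At an index minimizing $W_j$, we have $b_j\ge0\ge b_{j+1}$. Thus (22) forces $\min_jW_j>-\frac12$.

Now let $j$ be the first index with $W_j<1$. Then $b_j>0$, and either $\omega(W_j)=1$ or $b_j>\frac12$. By (22), $b_{j+i}>\frac12-\frac i{20}$ whenever $1\le i\le J+1-j$. Since $b_{J+1}=0$, we must have $j+5\le J$. Summing over $i=1,\dots,5$ gives $W_{j+5}<-\frac34$, a contradiction.

Set $\alpha=\tau_0/(2c_1)$, $\beta=40\varepsilon/\alpha$ and $f(x)=\alpha\beta^2h(U^{\mathrm T}x/\beta)$. Its Hessian has Lipschitz constant at most $\alpha c_1/\beta\le L$, and its gap is at most $5J\alpha\beta^2\le\Phi$. The Hessian has norm at most $\tau_0k^2$. It also stays within $\tau_0/2$ of a fixed matrix of rank at most $Jk+1\le N_*/2$.

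Hence $V=0$ for $\tau\ge\tau_0k^2$. For $\tau_0\le\tau<\tau_0k^2$, the definition of $N_*$ gives $P(\tau)\ge N_*\ge V(\tau,\ell)$. By Lemma 4.1 and the claim, $Jk\ge N_*/(4C)$ calls do not suffice. □

Two examples show that the usual choices of direction cannot give a bound like (9).

**Example 4.1 (secant directions only).** Let $G=2\delta(e_n\xi^{\mathrm T}+\xi e_n^{\mathrm T})$, where $e_j$ are the coordinate vectors, $\xi_n=0$, and the other entries of $\xi$ are $\pm1$. For $B_0=0$ we have $\mathcal V_\tau(G)\le2$. Present the directions $e_1,\dots,e_{n-1}$ in order. The product $Ge_j$ reveals only $\xi_j$, which can be chosen so that $\|(B-G)e_j\|\ge2\delta$. Every deterministic rule that sees only these pairs therefore fails $n-1$ times.

**Example 4.2 (coordinate directions).** Let $\delta\ge100\tau$ and $B_0-G=\tau I+b_0\mathbf 1\mathbf 1^{\mathrm T}$, with $b_0=2\delta/n$. Then $\mathcal V_\tau(G)=1$. After exact SR1 updates along $j$ distinct coordinates, the difference on the remaining coordinates is $\tau I+b_j\mathbf 1\mathbf 1^{\mathrm T}$, where $1/b_j=1/b_0+j/\tau$. Its norm exceeds $\delta$ as long as $j\le n/(2+2\delta/\tau)$. This applies to the coordinate rules of [1,4,5]. By Theorem 2.1, at most two residual updates bring the norm below $\delta$.

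## 5. Conclusion

An SR1 update along the secant residual lowers a robust version of the rank, even for indefinite errors and inexact data. Inside a Trust Region, this extends the conjugate gradient bound to all strongly convex $C^2$ functions, with rank variation in place of the number of outliers. For each prescribed bound on the rank variation, this bound and its nonconvex counterpart are optimal up to constants among deterministic first-order methods in high dimension.

The results count oracle calls in exact arithmetic, and optimality refers to classes of functions rather than to each individual function. We have not optimized the constants or run numerical experiments. Lower bounds for randomized methods and an analysis of rounding errors remain open.
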